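# Robustness of Erdős–Rényi Networks: Thresholds for Growing $r$ and a Second Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fata and Sundaram proved that, for constant $r$, an Erdős–Rényi graph becomes $r$-robust at the threshold for minimum degree $r$. We locate the threshold for all $r\le(1/2-\varepsilon)n$, where $\varepsilon>0$ is fixed. With high probability, for all $r\le \ln n/(1-\ln2)$, the random graph process becomes $r$-robust with the very edge that raises its minimum degree to $r$. Once $r$ exceeds this value by a large multiple of $\sqrt{\ln n}$, the two properties separate, and the threshold is $np=2r-\Theta(\sqrt r)$ in the rest of our range. Both facts follow from one estimate: for $p\le1-\varepsilon$, the robustness is the smaller of the minimum degree and $np/2+\Theta(\sqrt{np})$, with a positive second-order term. For $7\ln n\le np\le n^{1/5}$, we also show that the robustness is concentrated on two consecutive values.

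## I. Introduction

Many protocols for consensus in the presence of faulty agents ask each node to discard the most extreme values that it receives. Connectivity does not guarantee the success of such local rules. The relevant property is *$r$-robustness* [2], [3], which also governs threshold models of contagion. The number of faults that can be tolerated grows with $r$. Since robustness is coNP-complete to verify [1], it is useful to know how much of it a typical network has.

Zhang, Fata and Sundaram [1] proved that, for constant $r$, the Erdős–Rényi graph $\mathcal G_{n,p}$ becomes $r$-robust at $p=(\ln n+(r-1)\ln\ln n)/n$. This is also the threshold for $r$-connectivity and for minimum degree $r$. Analogues for constant $r$ were later obtained for random intersection graphs [4] and interdependent networks [5]; see the survey [6]. At the other extreme, when $np\gg\ln n$, routine Chernoff bounds give robustness $(1/2+o(1))np$. We know of no earlier result that locates the change between these two behaviors or gives the order of the error term. For connectivity there is no such change: it arrives together with minimum degree $r$ for every $r=r(n)$ [7].

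We show that, with high probability and simultaneously for all $p\le 1-\varepsilon$, the robustness of the random graph is
$$\min\{\text{minimum degree},\ np/2+\Theta(\sqrt{np})\}.$$
This strengthens the theorem of [1] to an equality of hitting times. It also shows that the equality persists up to $r=\ln n/(1-\ln2)+\Theta(\sqrt{\ln n})$, and that from there to $r=(1/2-\varepsilon)n$ it is replaced by a different threshold.

The positive sign of the second-order term deserves comment. Random graphs have bisections in which almost all nodes have more neighbors on their own side than across [8], [9], and for $p=1/2$ all nodes can be made to do so [10]. This suggests a robustness below $np/2$. However, those results compare each node with its own degree, whereas robustness imposes one common bound on all nodes. We prove that the fluctuations of the degrees outweigh what can be gained by choosing the cut.

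Section II collects definitions and standard estimates. Section III bounds the robustness, Section IV derives the thresholds and their consequences for network dynamics, and Section V treats concentration. Section VI concludes, and the two longer proofs are in the Appendix.

## II. Robustness of Networks

Let $G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$. Write $\mathcal V_i$ for the set of neighbors of $i$ and $\delta(G)$ for the minimum degree. For nonempty $S\subseteq\mathcal V$, put
$$\operatorname{out}(S)=\max_{i\in S}|\mathcal V_i\setminus S|.$$

**Definition 1 ([2]).** A set $S$ is *$r$-reachable* if $\operatorname{out}(S)\ge r$. The *robustness* of $G$ is
$$\rho(G)=\min_{A,B}\max\{\operatorname{out}(A),\operatorname{out}(B)\},$$
where $A,B$ range over disjoint nonempty sets. The graph is *$r$-robust* if $\rho(G)\ge r$.

Adding edges cannot decrease $\operatorname{out}(S)$ or $\rho(G)$. An $r$-robust graph is $r$-connected and has minimum degree at least $r$ [3], so $\rho(G)\le\delta(G)$.

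Give each pair of nodes an independent uniform label in $[0,1]$, and let $G_p$ consist of the pairs with label at most $p$. Then $G_p$ has law $\mathcal G_{n,p}$, and $(G_p)_{0\le p\le1}$ is the random graph process. We write *whp* for "with probability tending to $1$ as $n\to\infty$."

Throughout, $\varepsilon\in(0,1/2)$ is fixed, $n$ is large, $q=1-p$ and $d=np$. We call $p$ *admissible* if $\frac14\ln n\le np\le(1-\varepsilon)n$. Implied constants may depend on $\varepsilon$, but not on $p$. Let $J$ be the all-ones matrix, and let $M$ be the adjacency matrix of $G_p$ minus $pJ$.

**Lemma 1 ([11, Theorem 5.2]).** There is an absolute constant $L\ge1$ such that, for admissible $p$, the operator norm satisfies $\|M\|\le L\sqrt d$ with probability at least $1-n^{-2}$.

The number of edges leaving $S$ is $p|S|(n-|S|)+\mathbf 1_S^TM\mathbf 1_{\mathcal V\setminus S}$. Hence, when $\|M\|\le L\sqrt d$,
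$$\operatorname{out}(S)\ge p(n-|S|)-L\sqrt{dn/|S|}.\tag{1}$$

We also need standard facts about degrees. Let $\pi(p,r)=\mathbb P(\mathrm{Bin}(n-1,p)<r)$. Conditioning on the pair $ij$ shows that the events $\{|\mathcal V_i|<r\}$ and $\{|\mathcal V_j|<r\}$ have covariance at most $pq(\pi/q)^2$. The inequalities of Markov and Chebyshev then give
$$\mathbb P(\delta(G_p)<r)\le n\pi,\qquad \mathbb P(\delta(G_p)\ge r)\le\frac1{n\pi}+\frac pq.\tag{2}$$
In particular, whp $\delta(G_p)=0$ whenever $np\le\frac12\ln n$. For $r\le d$, the Chernoff bound gives
$$\pi(p,r)\le\mathbb P(\mathrm{Bin}(n,p)\le r)\le\exp\{-d+r+r\ln(d/r)\}.\tag{3}$$
Finally, suppose that $d=O(\ln n)$ and $r-1\le0.6d$. The terms of $\pi$ are then asymptotic to Poisson probabilities, which decrease geometrically from the last one, so
$$\pi(p,r)=\Theta\big(e^{-d}d^{\,r-1}/(r-1)!\big).\tag{4}$$

## III. Robustness of Erdős–Rényi Random Graphs

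Our main result is the following.

**Theorem 1.** For every $\varepsilon\in(0,1/2)$ there is a constant $C$ such that whp, simultaneously for all $p\in[0,1-\varepsilon]$,
$$\min\Big\{\delta(G_p),\ \frac{np}2+\frac{\sqrt{np(1-p)}}{100}\Big\}\le\rho(G_p)\le\min\Big\{\delta(G_p),\ \frac{np}2+C\sqrt{np}\Big\}.$$

The proof uses three lemmas. The first says that, up to the level $0.6np$, no small set is a worse obstruction than a single node.

**Lemma 2.** Whp, for all $p\le1-\varepsilon$ and all nonempty $S$ with $|S|\le n/4$, the graph $G_p$ satisfies
$$\operatorname{out}(S)\ge\min\{\delta(G_p),\,0.6\lfloor np\rfloor\}.$$

*Proof.* We may assume $np\ge\frac12\ln n$. Put $\bar d=\lfloor np\rfloor$ and $\bar p=\bar d/n$. There are at most $n$ values of $\bar p$, so whp (1) holds for all of them. If $|S|\ge100L^2/\bar p$, it gives $\operatorname{out}(S)\ge0.75\bar d-0.1\bar d$ in $G_{\bar p}\subseteq G_p$. It remains to treat $|S|<100L^2/\bar p$.

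Consider a fixed set $S$ of size $k$ and any $t\le1-\varepsilon$ with $kt=O(1)$. Since $\pi(t,r)\ge(1-t)^{k}\,\mathbb P(\mathrm{Bin}(n-k,t)<r)$, there is a constant $K$ with
$$\mathbb P(\operatorname{out}(S)<r\text{ in }G_t)=\mathbb P(\mathrm{Bin}(n-k,t)<r)^k\le(K\pi(t,r))^k.\tag{5}$$

If $\bar d\ge100\ln n$, then (3) gives $\pi(\bar p,\lceil0.6\bar d\rceil)\le n^{-3}$. Summing (5) over $S$ and $\bar p$ bounds the failure probability in this range by $n\sum_{k\ge1}(Kn^{-2})^k=o(1)$.

If $\bar d<100\ln n$, then $p\le p^+:=101\ln n/n$ and $|S|\le k_0:=300L^2n/\ln n$. For each integer $1\le r\le61\ln n$, define $p_r$ by $\pi(p_r,r)=n^{-3/4}$. By (3), $p_r\le p^+$. By (2), whp $\delta(G_{p_r})<r$ for all these $r$.

Call a set *bad for $r$* if its size is in $[2,k_0]$, it induces a connected subgraph of $G_{p^+}$, and it is not $r$-reachable in $G_{p_r}$. The last two conditions concern different pairs of nodes, so they are independent. By Cayley's formula and (5), the expected number of sets that are bad for $r$ is at most
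$$\sum_{k=2}^{k_0}\binom nk k^{k-2}(p^+)^{k-1}(Kn^{-3/4})^k\le\frac1{p^+}\sum_{k\ge2}\big(eKp^+n^{1/4}\big)^k=O\big(n^{-1/2}\ln n\big).$$
Thus whp no set is bad for any $r\le61\ln n$.

Now suppose that $S$ violates the lemma in $G_p$, and let $r=\operatorname{out}(S)+1$. Then $r\le61\ln n$ and $r\le\delta(G_p)$, so $p>p_r$. Let $S'$ be a component of the subgraph of $G_p$ induced by $S$. It has $\operatorname{out}(S')<r\le\delta(G_p)$, so it has at least two nodes. Hence $S'$ is bad for $r$, a contradiction. ∎

The other two lemmas concern pairs of large sets. They are proved in the Appendix.

**Lemma 3.** Let $n$ be even and $p$ admissible. With probability $1-O(n^{-2})$, all disjoint sets $A,B$ with $|A|,|B|\ge n/5$ satisfy
$$\max\{\operatorname{out}(A),\operatorname{out}(B)\}>np/2+0.012\sqrt{npq}.$$

**Lemma 4.** Let $p$ be admissible. With probability $1-O(n^{-2})$, we have $\rho(G_p)\le np/2+O(\sqrt{np})$.

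*Proof of Theorem 1.* For $np\le\frac12\ln n$, whp all three quantities vanish, so assume $np>\frac12\ln n$. By a union bound, we may use Lemmas 3 and 4 at all the multiples of $1/n$ needed below.

The upper bound follows from $\rho\le\delta$ and from Lemma 4 at $\lceil np\rceil/n$, applied with $\varepsilon/2$ in place of $\varepsilon$.

For the lower bound, take disjoint nonempty sets $A,B$. If one of them has at most $n/4$ nodes, Lemma 2 suffices. Otherwise apply Lemma 3 at $\lfloor np\rfloor/n$, first deleting node $n$ if $n$ is odd. Deleting a node cannot increase $\operatorname{out}$. Therefore
$$\max\{\operatorname{out}(A),\operatorname{out}(B)\}\ge np/2-1+(0.012-o(1))\sqrt{npq},$$
which is enough because $npq\to\infty$. ∎

## IV. Thresholds for $r$-Robustness

Let $\tau^R_r$ and $\tau^D_r$ be the least $p$ for which $\rho(G_p)\ge r$ and $\delta(G_p)\ge r$, respectively. Always $\tau_r^R\ge\tau_r^D$. Put
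$$r_*=\frac{\ln n}{1-\ln2},\qquad r_1=r_*+\frac{\sqrt{\ln n}}{20}.$$

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there are constants $c,C'>0$ such that whp the following hold for all integers $1\le r\le(1/2-\varepsilon)n$.

1. If $r\le r_1$, then $\tau_r^R=\tau_r^D$.
2. If $r>r_1$, then $2r-C'\sqrt r\le n\tau_r^R\le2r-c\sqrt r$.
3. If $r\ge r_*+C'\sqrt{\ln n}$, then $\tau_r^R>\tau_r^D$.

*Proof.* By (2) and (3), whp $n\tau_r^D=O(\ln n)$ for $r\le r_1$. By Theorem 1, part 1 follows if $np/2+0.01\sqrt{npq}\ge r$ at $p=\tau_r^D$. For $r\le\frac14\ln n$ this holds because $n\tau_r^D>\frac12\ln n$.

For $\frac14\ln n<r\le r_1$, take $d=2r-\sqrt r/40$. By (4) and Stirling's formula,
$$\ln(n\pi)=\ln n-(1-\ln2)r+\sqrt r/80+O(\ln\ln n).$$
The main term decreases in $r$ and is at least $0.007\sqrt{\ln n}$ at $r_1$. By (2) and a union bound, whp $n\tau_r^D>2r-\sqrt r/40$ for all these $r$. At $p=\tau_r^D$ we then have
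$$np/2+0.01\sqrt{npq}\ge r+\big(0.01\sqrt2-\tfrac1{80}-o(1)\big)\sqrt r\ge r,$$
which proves part 1.

Next fix $K>0$, and let $r\ge r_*+K\sqrt{\ln n}$. Since $(r-r_*)/\sqrt r$ increases with $r$, we have $r-r_*\ge K\sqrt r/2$. At $d=2r-K\sqrt r/5$, inequality (3) gives
$$\ln(n\pi)\le-(1-\ln2)(r-r_*)+K\sqrt r/10\le-K\sqrt r/20.$$
Summing (2) over $r$, we find that whp
$$n\tau_r^D\le2r-K\sqrt r/5\qquad\text{whenever } r_*+K\sqrt{\ln n}\le r\le n/2.\tag{6}$$

Let $c=\sqrt\varepsilon/100$, $r>r_1$ and $np=2r-c\sqrt r$. By (6) with $K=1/20$, we have $\delta(G_p)\ge r$. Also $q\ge2\varepsilon$, so $np/2+0.01\sqrt{npq}\ge r$. Theorem 1 now gives the upper bound in part 2.

At $p=\tau_r^R\le 2r/n$, Theorem 1 gives $r\le n\tau_r^R/2+C\sqrt{2r}$, so $n\tau_r^R\ge2r-3C\sqrt r$. Comparing this with (6) for $K=20C$ completes parts 2 and 3, with $C'=20C$. ∎

**Remark 1.** In the range of part 1, a single edge creates minimum degree $r$, $r$-connectivity and $r$-robustness. The second phase transition, at which robustness parts from the other two properties, occurs at average degree $np\sim2r_*\approx6.52\ln n$.

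Part 1 yields an explicit threshold function, with the same precision as in [1].

**Corollary 1.** Let $1\le r=r(n)\le r_1$, and let $g>r-1$ solve $ne^{-g}g^{r-1}=(r-1)!$. Then $G_p$ is whp $r$-robust if $np-g\to\infty$, and whp not $r$-robust if $np-g\to-\infty$.

*Proof.* The function $e^{-g}g^{r-1}$ decreases for $g>r-1$, and Stirling's formula gives $\ln n\le g=O(\ln n)$ and $r-1\le0.55g$. For fixed real $x$ and $np=g+x$, estimate (4) gives $n\pi=\Theta\big(e^{-(1-(r-1)/g)x}\big)$ for large $n$, with constants independent of $x$. Now use (2), monotonicity in $p$, and Theorem 2. ∎

For constant $r$ we have $g=\ln n+(r-1)\ln\ln n+O(1)$, which recovers the theorem of [1].

### A. Implications for Consensus and Contagion

In the *$F$-local model*, each normal node has at most $F$ misbehaving neighbors. The W-MSR filtering algorithm reaches resilient asymptotic consensus in this model on every $(2F+1)$-robust graph [3].

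In *contagion with threshold $r$*, a node becomes infected once $r$ of its neighbors are infected. If the infection stops before covering the graph, the uninfected nodes form a set that is not $r$-reachable.

The next corollary extends the guarantees of [1] for these dynamics to growing $F$ and $r$.

**Corollary 2.** Fix $\alpha\in(0,1/2]$. Whp the following hold for all $p\le1-\varepsilon$ and all positive integers $F$ and $r$.

1. Suppose that $\delta(G_p)\ge2F+1$, and that either $2F+1\le r_1$ or $np\ge4F+2$. Then W-MSR reaches resilient asymptotic consensus on $G_p$ in the $F$-local model.
2. If $r\le\min\{\delta(G_p),\alpha np-3L\sqrt{np}\}$, then contagion with threshold $r$ spreads from any $\lceil\alpha n\rceil$ nodes to all of $G_p$.

*Proof.* Part 1 follows from Theorems 1 and 2. For part 2, sets of size at most $n/4$ are $r$-reachable by Lemma 2. Sets of size between $n/4$ and $(1-\alpha)n$ are $r$-reachable by (1), applied at $\lfloor np\rfloor/n$. ∎

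## V. Concentration of Robustness in Sparse Graphs

Beyond the second transition, Theorem 1 confines the robustness to an interval of length $O(\sqrt{np})$. In sparse graphs its fluctuations are far smaller. The proof adapts the method of Shamir and Spencer [12] and Łuczak [13] for the chromatic number.

**Theorem 3.** If $7\ln n\le np\le n^{1/5}$, there is an integer $k=k(n,p)$ such that whp $\rho(G_p)\in\{k,k+1\}$.

*Proof.* Define $\rho^*$ like $\rho$, but using only sets of size at least $n/4$. By (2) and (3), whp $\delta(G_p)\ge\lfloor0.51d\rfloor$. Lemmas 2 and 4 then show that whp $\rho=\rho^*$. Let $k$ be the least integer with $\mathbb P(\rho^*\le k)\ge1/\ln n$. Then whp $\rho\ge k$.

Let $N$ be the least size of a set $X$ with the following property: there are disjoint sets $A,B$ of size at least $n/4$ such that each node of $A\setminus X$ has at most $k$ neighbors outside $A\cup X$, and likewise for $B$. This property survives enlarging $X$.

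Changing the edges at one node changes $N$ by at most $1$, since that node can be added to $X$. Also $\mathbb P(N=0)\ge1/\ln n$. Azuma's inequality for the vertex exposure martingale gives first $\mathbb EN\le\sqrt{2n\ln\ln n}$, and then whp $N\le m:=\lceil\sqrt n\ln n\rceil$.

Take such a set $X$ of size $m$, and repeatedly add any node with at least two neighbors in the current set. After $7m$ additions we would have $8m$ nodes spanning at least $14m$ edges. The probability that such a set exists is at most
$$\binom n{8m}\binom{32m^2}{14m}p^{14m}\le\big[O(1)\,(m/n)^6d^{14}\big]^m=o(1).$$
So whp the procedure stops with $|X|<8m$, and then every node outside $X$ has at most one neighbor in $X$. The nonempty sets $A\setminus X$ and $B\setminus X$ show that $\rho\le k+1$. ∎

## VI. Summary

For $p$ bounded away from $1$, the robustness of an Erdős–Rényi graph is limited either by a single node or by two sets of about $n/2$ nodes each. The first obstruction determines the exact hitting time of $r$-robustness up to $r=\ln n/(1-\ln2)+\Theta(\sqrt{\ln n})$. From there to $r=(1/2-\varepsilon)n$, the second gives the threshold $np=2r-\Theta(\sqrt r)$. We have not determined the best constants in the square-root terms, nor the second-order behavior as $p\to1$.

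## Appendix

### A. Proof of Lemma 3

We make a first moment calculation for a Gaussian matrix and transfer it to $G_p$ by Lindeberg's method. Related calculations, and the use of Lindeberg's method for stable partitions, appear in [9]. Here the first moment is taken conditionally on the row sums, which play the role of the degrees.

Let $Z$ be a standard normal variable with distribution function $\Phi$, and put $f(x)=\mathbb E\ln\Phi(x+Z)$.

**Lemma 5.**

(a) For all real $x,k$ there is a real $\lambda$ such that
$$\mathbb E\ln\big[e^{-\lambda}\Phi(x+k+Z)+e^{\lambda}\Phi(x-k+Z)\big]\le\ln2+f(x).$$

(b) For all real $t$, we have $\ln2+f(t+0.03)<t^2/2$.

*Proof.* Let $\Lambda=\ln\Phi$ and $\ell=\Lambda'>0$, so that $\ell'(y)=-\ell(y)(y+\ell(y))$. We have $y+\ell(y)=\mathbb E[y-Z\mid Z\le y]>0$ and $1+\ell'(y)=\operatorname{Var}(Z\mid Z\le y)>0$. Thus $-1<\ell'<0$.

(a) For all $y$ and $k$,
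$$\Lambda(y+k)\le\Lambda(y)+k\ell(y)-\tfrac12\big(\ell(y+k)-\ell(y)\big)^2.$$
Indeed, the right side minus the left vanishes at $k=0$, and its derivative $(\ell(y)-\ell(y+k))(1+\ell'(y+k))$ has the sign of $k$.

Put $D(y)=\frac12(\Lambda(y+k)-\Lambda(y-k))$. Adding the inequalities for $k$ and $-k$, and using $a^2+b^2\ge(a-b)^2/2$, gives
$$\Lambda(y+k)+\Lambda(y-k)\le2\Lambda(y)-D'(y)^2.\tag{7}$$
With $y=x+Z$, the logarithm in (a) equals
$$\ln2+\tfrac12\big(\Lambda(y+k)+\Lambda(y-k)\big)+\ln\cosh(D(y)-\lambda).$$
Choose $\lambda=\mathbb ED(y)$. By $\ln\cosh a\le a^2/2$ and the Gaussian Poincaré inequality, the last term has mean at most $\frac12\mathbb ED'(y)^2$. Now (7) proves (a).

(b) Let $u(t)=f'(t)=\mathbb E\ell(t+Z)$ and $b(t)=-u'(t)\in(0,1)$. Gaussian integration by parts gives $\mathbb E[Z\ell(t+Z)]=-b$. The formula for $\ell'$ therefore yields
$$b=tu-b+\mathbb E\ell(t+Z)^2.$$
Bessel's inequality for the orthonormal pair $1,Z$ gives $\mathbb E\ell(t+Z)^2\ge u^2+b^2$. Hence
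$$u(t)\,\big(t+u(t)\big)\le2b(t)-b(t)^2.\tag{8}$$

The variable $-\Lambda(Z)$ is exponential with mean and variance $1$, so $f(0)=-1$. Bessel's inequality for $Z$ and $(Z^2-1)/\sqrt2$ gives $u(0)^2+b(0)^2/2\le1$. Together with (8), this shows that
$$u(0)^2\le\max_{0\le b\le1}\min\{2b-b^2,\,1-b^2/2\}=2\sqrt2-2<0.911^2.$$

We claim that $u(t)<0.911-0.45t$ on $[0,0.9]$. At a first point of equality we would have $b(t)\le0.45$, so the right side of (8) would be at most $0.6975$. The left side would be $(0.911-0.45t)(0.911+0.55t)$. This concave function exceeds $0.71$ at both ends of the interval, a contradiction.

It follows that the concave function $f(x)-(x-0.03)^2/2$ has positive derivative at $0$ and negative derivative at $0.9$. Its maximum thus lies in $[0,0.9]$. On that interval the claim bounds it by
$$-1+0.941x-0.725x^2\le-1+0.941^2/2.9<-0.694<-\ln2.\qquad∎$$

For a symmetric matrix $W$ and $\sigma\in\{\pm1\}^n$, define
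$$c_i(W,\sigma)=(W\mathbf 1)_i-\sigma_i(W\sigma)_i=2\sum_{j:\,\sigma_j\ne\sigma_i}W_{ij}.$$
Call $\sigma$ *balanced* if $\sum_i\sigma_i=0$. From now on, let $W$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. The parameter $\kappa$ below will account for sets of slightly unequal sizes.

**Lemma 6.** For every $K>0$ there is $\eta>0$ such that, for even $n$, whp the following holds. For all balanced $\sigma$ and all $|\kappa|\le K$, more than $\eta n$ indices $i$ satisfy $c_i(W,\sigma)-\kappa\sigma_i>0.028$.

*Proof.* We have $\mathbb E[(Wx)(Wy)^T]=(\langle x,y\rangle I+yx^T)/n$. So $\xi=W\mathbf 1$ has covariance $I+J/n$. It is thus a standard Gaussian vector plus a common $N(0,1/n)$ shift, and whp $\|\xi\|_2\le2\sqrt n$. We condition on such a $\xi$.

Fix a balanced $\sigma$, and let $P=I-J/n$. The vector $PW\sigma$ is independent of $\xi$ and has covariance $P+\sigma\sigma^T/n$. We may therefore write it as $Pz+\zeta\sigma$, where $z$ is a standard Gaussian vector and $\zeta\sim N(0,1/n)$ is independent of $z$. Let $\bar z$ be the average of the $z_i$. Since $\langle\mathbf 1,W\sigma\rangle=\langle\xi,\sigma\rangle$,
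$$c_i(W,\sigma)-\kappa\sigma_i=\xi_i-\sigma_iz_i-\zeta-\kappa'\sigma_i,\qquad \kappa'=\kappa+\langle\xi,\sigma\rangle/n-\bar z.$$

Except with probability $4e^{-2n}$, we have $|\zeta|,|\bar z|\le2$, and hence $|\kappa'|\le K+4$. Let $\Gamma$ be the set of multiples of $0.001$ in $[-K-4,K+4]$. Round $\zeta$ and $\kappa'$ toward zero to $t,k\in\Gamma$. If $\sigma$ violates the lemma for some $\kappa$, then all but at most $\eta n$ indices satisfy
$$-\sigma_iz_i\le0.03+t+k\sigma_i-\xi_i.\tag{9}$$

Now fix $t,k\in\Gamma$. The variable $\zeta$ rounds to $t$ with probability at most $e^{-nt^2/2}$, independently of $z$. Let $\theta\in(0,1)$, and let $I_i$ be the indicator of (9). If (9) fails at most $\eta n$ times, then $\prod_i(I_i+\theta)\ge\theta^{\eta n}$. By Markov's inequality, this has probability at most
$$\theta^{-\eta n}\prod_i\big(\Phi(0.03+t+k\sigma_i-\xi_i)+\theta\big).$$

Take $\lambda$ from Lemma 5(a), with $x=0.03+t$. Multiply the last bound by $e^{-\lambda\sum_i\sigma_i}=1$, and extend the sum over balanced $\sigma$ to all of $\{\pm1\}^n$. The conditional failure probability is then at most
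$$4(2e^{-2})^n+\sum_{t,k\in\Gamma}\exp\Big\{-\frac{nt^2}2+\eta n\ln\frac1\theta+\sum_ih_{t,k}(\xi_i)\Big\},\tag{10}$$
where
$$h_{t,k}(y)=\ln\sum_{\pm}e^{\mp\lambda}\big(\Phi(0.03+t\pm k-y)+\theta\big).$$

By Lemma 5 and monotone convergence, $\mathbb Eh_{t,k}(Z)$ decreases as $\theta\downarrow0$ to a limit strictly below $t^2/2$. Since $\Gamma$ is finite, we can fix $\theta$ and then $\eta$ so that
$$\mathbb Eh_{t,k}(Z)+\eta\ln(1/\theta)<t^2/2\qquad\text{for all }t,k\in\Gamma.$$
Each $h_{t,k}$ is Lipschitz, so $\frac1n\sum_ih_{t,k}(\xi_i)\to\mathbb Eh_{t,k}(Z)$ in probability. Hence (10) is whp exponentially small. ∎

*Proof of Lemma 3.* Put $s=\sqrt{npq}$ and $K=8L/\sqrt\varepsilon$, and take $\eta$ from Lemma 6. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.026]$ and $1$ on $[0.028,\infty)$. For a symmetric matrix $Q$, define
$$H_{\sigma,\kappa}(Q)=\sum_i\psi\big(c_i(Q,\sigma)-\kappa\sigma_i\big),\qquad\Psi(Q)=\min_{\sigma,\kappa}H_{\sigma,\kappa}(Q).$$
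Here $\sigma$ is balanced and $\kappa$ ranges over the multiples of $0.001$ in $[-K,K]$. These are functions of the entries above the diagonal only. By Lemma 6, $\mathbb E\Psi(W)\ge(\eta-o(1))n$.

*Transfer to $G_p$.* For $\beta\ge1$, let
$$\Psi_\beta=-\beta^{-1}\ln\sum_{\sigma,\kappa}e^{-\beta H_{\sigma,\kappa}},$$
so that $|\Psi_\beta-\Psi|=O(n/\beta)$. Each entry occurs in at most two summands of $H_{\sigma,\kappa}$. Hence the first three derivatives of $H_{\sigma,\kappa}$ in that entry are $O(1)$, and the third derivative of $\Psi_\beta$ is $O(\beta^2)$.

The entries above the diagonal of $W$ and of $M/s$ are independent, with mean $0$, variance $1/n$ and third absolute moment $O(1/(ns))$. Replace them one at a time. Taylor's formula gives
$$|\mathbb E\Psi_\beta(M/s)-\mathbb E\Psi_\beta(W)|=O(\beta^2n/s).$$
Taking $\beta=s^{1/3}\to\infty$, we obtain $\mathbb E\Psi(M/s)\ge(\eta-o(1))n$.

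Changing one edge changes $\Psi(M/s)$ by $O(1/s)$. The edge exposure martingale thus has increments $O(1/s)$ and total conditional variance $O(n^2pq/s^2)=O(n)$. By the martingale Bernstein inequality [14],
$$\mathbb P\big(\Psi(M/s)\le\eta n/2\big)\le e^{-\Omega(n)}.\tag{11}$$

*Reduction to balanced vectors.* Suppose that $\|M\|\le L\sqrt d$ and that $A,B$ violate the lemma. By (1), both sets have at least $n/2-4Ln/\sqrt d$ nodes. As they are disjoint, $A\cup B$ misses only $o(n)$ nodes, and $\kappa=p(2|A|-n)/s$ satisfies $|\kappa|\le K$.

Let $\chi$ equal $1$ on $A$ and $-1$ elsewhere. The number of neighbors $j$ of $i$ with $\chi_j\ne\chi_i$ is exactly
$$\frac d2+\frac s2\big(c_i(M/s,\chi)-\kappa\chi_i\big).$$
For $i\in A\cup B$ this is at most $d/2+0.012s$, so $c_i(M/s,\chi)-\kappa\chi_i\le0.024$.

Change $o(n)$ signs of $\chi$ to obtain a balanced $\sigma$. Then $\|M(\sigma-\chi)/s\|_2^2=o(n)$, so only $o(n)$ coordinates of $M(\sigma-\chi)/s$ exceed $0.001$ in absolute value. Round $\kappa$ toward zero to a multiple of $0.001$. All but $o(n)$ indices now satisfy $c_i(M/s,\sigma)-\kappa\sigma_i\le0.026$, so $\Psi(M/s)=o(n)$. The lemma follows from (11) and Lemma 1. ∎

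### B. Proof of Lemma 4

Splitting every neighborhood evenly is not enough, because some degrees exceed $d$ by much more than $\sqrt d$. Instead we seek a set that avoids the nodes of high degree and contains $d/2+O(\sqrt d)$ neighbors of almost every node. We first find a fractional set of this kind, then round it, and finally discard the exceptional nodes.

Put $h=\lceil n/\sqrt d\rceil$. Then $\sqrt n\le h=o(n)$ and $\sqrt d\le ph\le2\sqrt d$. Let $\mathcal H$ be the set of nodes of degree greater than $d+10L\sqrt d$. When $\|M\|\le L\sqrt d$, the bound $\|M\mathbf 1\|_2^2\le L^2dn$ gives $|\mathcal H|\le n/100$. Let
$$Y=\Big\{y\in[0,1]^n:\ \sum_iy_i=n/2,\ \ y_i=0\text{ for }i\in\mathcal H\Big\}.$$

**Lemma 7.** There is a constant $C_1$ such that, for admissible $p$, with probability $1-O(n^{-2})$ some $y\in Y$ satisfies $|(My)_i|\le C_1\sqrt d$ for all but at most $h$ indices $i$.

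*Proof.* Let $\mathcal W=\{w:\|w\|_1\le1,\ \|w\|_\infty\le1/h\}$. Let $m=\lceil\gamma n\rceil$, and let $\mathcal W'$ consist of the points of $\mathcal W$ whose coordinates are multiples of $1/m$. We fix an absolute constant $\gamma\in(0,0.01]$ so small that
$$|\mathcal W'|\le\binom{2n+m}m\le e^{n/2000}.$$

Put $T=1000/\sqrt\varepsilon$, and fix $w\in\mathcal W'$ with $\|w\|_2>T/\sqrt n$. At least $n-m$ indices $i$ lie outside the support of $w$. For these $i$, the variables $(Mw)_i$ are independent, with mean $0$ and standard deviation $v=\sqrt{pq}\,\|w\|_2$. By the Berry–Esseen theorem, the distribution function of $(Mw)_i/v$ differs from $\Phi$ by at most
$$\frac{pq\sum_j|w_j|^3}{v^3}\le\frac{\|w\|_\infty}v\le\frac1{T\sqrt q}\le0.001.$$
Now $\Phi(-1/2)>0.308$ and $\Phi(1/2)>0.691$. By Hoeffding's inequality, except with probability $2e^{-n/1000}$,
$$|\{i:(Mw)_i\le-v/2\}|\ge0.27n,\qquad|\{i:(Mw)_i\le v/2\}|\ge0.6n.\tag{12}$$
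Thus, with probability $1-O(n^{-2})$, (12) holds for all such $w$ and $\|M\|\le L\sqrt d$. Assume this from now on.

For such a $w$, we can choose two disjoint sets of size $\lceil n/4\rceil$ outside $\mathcal H$, one from each of the two groups in (12). Spreading mass $n/2$ evenly over their union gives $y\in Y$ with $\langle Mw,y\rangle\le0$. If instead $\|w\|_2\le T/\sqrt n$, then every $y\in Y$ satisfies $\langle Mw,y\rangle\le LT\sqrt d$.

An arbitrary $w\in\mathcal W$ can be rounded toward zero to some $w'\in\mathcal W'$, with
$$\|w-w'\|_2^2\le\|w-w'\|_\infty\|w-w'\|_1\le1/m.$$
This changes $\langle Mw,y\rangle$ by at most $L\sqrt{d/\gamma}$. By the minimax theorem and the symmetry of $M$,
$$\min_{y\in Y}\max_{w\in\mathcal W}\langle w,My\rangle=\max_{w\in\mathcal W}\min_{y\in Y}\langle Mw,y\rangle\le L(T+\gamma^{-1/2})\sqrt d.$$
The inner maximum on the left is the average of the $h$ largest values of $|(My)_i|$, and the lemma follows. ∎

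To round $y$, we use the partial coloring lemma of Lovett and Meka. We state it on $[0,1]^m$, with its accuracy parameter sent to zero by compactness.

**Lemma 8 ([15, Theorem 4]).** Let $y\in[0,1]^m$ and $v_1,\dots,v_N\in\mathbb R^m$, and let $a_1,\dots,a_N\ge0$ satisfy $\sum_je^{-a_j^2/16}\le m/16$. Then some $y'\in[0,1]^m$ has at least $m/2$ coordinates in $\{0,1\}$ and satisfies $|\langle y'-y,v_j\rangle|\le a_j\|v_j\|_2$ for all $j$.

The way we combine this with a spectral bound follows Potukuchi [16].

*Proof of Lemma 4.* Assume that $\|M\|\le L\sqrt d$, and start from the vector $y$ of Lemma 7.

*Rounding.* Let $U$ be the set of coordinates with $0<y_i<1$, and suppose that $m=|U|>h$. Call a node $i$ *heavy* if $|\mathcal V_i\cap U|>pm+8L\sqrt d$. Since $\|M\mathbf 1_U\|_2^2\le L^2dm$, at most $m/64$ nodes are heavy. As $pm\ge\sqrt d$, every other node has $O(pm)$ neighbors in $U$.

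Apply Lemma 8 to the coordinates in $U$, with the indicator vectors of $U$ and of the sets $\mathcal V_i\cap U$. Use $a=0$ for $U$ and for the heavy nodes, and $a=4\sqrt{\ln(32n/m)}$ for the other nodes. The hypothesis holds because $1+m/64+m/32\le m/16$.

This step preserves $\sum_iy_i$ and at least halves $|U|$. It changes each $(My)_i$ by
$$O\big(\sqrt{pm\ln(32n/m)}\big)=O\big(\sqrt d\,(m/n)^{1/4}\big).$$
Repeat it until $|U|\le h$. The changes are bounded by a geometric series with sum $O(\sqrt d)$. We obtain $y\in Y$ and a set $X$ of at most $2h$ nodes such that
$$y_i\in\{0,1\}\quad\text{and}\quad\sum_{j\in\mathcal V_i}y_j=d/2+O(\sqrt d)\qquad\text{for all }i\notin X.\tag{13}$$

*Discarding the exceptions.* Repeatedly add to $X$ any node with more than $(L+8)\sqrt d$ neighbors in the current set. After $2h$ additions we would have $|X|\le4h$, and $X$ would span more than $2h(L+8)\sqrt d$ edges. But twice the number of edges in such a set is
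$$p|X|^2+\mathbf 1_X^TM\mathbf 1_X\le4h(8+L)\sqrt d.$$
So the procedure stops with $|X|<4h$, and then every node outside $X$ has $O(\sqrt d)$ neighbors in $X$.

Let $A=\{i\notin X:y_i=0\}$ and $B=\{i\notin X:y_i=1\}$. Both sets have at least $n/2-4h>0$ nodes. By (13), a node of $A$ has at most $d/2+O(\sqrt d)$ neighbors in $B$. A node $i\in B$ lies outside $\mathcal H$, so its number of neighbors in $A$ is at most
$$|\mathcal V_i|-\sum_{j\in\mathcal V_i}y_j\le d/2+O(\sqrt d).$$
Adding the neighbors in $X$ gives $\operatorname{out}(A),\operatorname{out}(B)\le d/2+O(\sqrt d)$. ∎
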